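# An Ω(nm) lower bound for saturating s-to-t paths in a fixed order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Borradaile and Klein find a maximum flow in a planar graph with $O(n)$ augmentations, by pushing a circulation and then saturating paths in an order that does not depend on the capacities. We show that, starting from the zero flow, every such order needs $\Omega(n^3)$ augmentations on the complete graph for some capacities, and $m^2/\log^{O(1)}m$ on a suitable graph with $m$ edges. Thus no fixed order improves on the Edmonds–Karp bound. For orders defined by dart lengths without ties, the cubic bound holds even after an arbitrary initial circulation. In planar graphs, omitting the circulation raises the worst case of the leftmost-path algorithm to $\Theta(n^2)$ augmentations.

## 1 Introduction

The oldest rules for choosing an augmenting path do not compare capacities. In 1956, Ford and Fulkerson [9] treated planar graphs with $s$ and $t$ on the infinite face by always choosing the uppermost available path. This takes at most $m$ augmentations, where $m$ is the number of edges.

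In the early 1970s, Dinitz [5] and Edmonds and Karp [6] proved that choosing a path with the fewest edges takes $O(nm)$ augmentations in any graph with $n$ nodes. In 1972, Zadeh [15] gave networks on which this rule takes $\Omega(n^3)$ augmentations, and in 1973 he extended the bound to some tie-breaking variants [16]. Galil [10] later treated sparse networks. Other rules can take exponentially many augmentations, including cheapest paths [17] and consistent labeling [12].

Each of these examples is built around the rule it defeats. They leave open whether some better ranking of the paths, perhaps tailored to the graph, needs far fewer augmentations.

### 1.1 The leftmost-path algorithm

In 2006, Borradaile and Klein [4] gave a reason to hope so. Their algorithm works in any planar graph, with $t$ on the infinite face. It first pushes a circulation that leaves no clockwise residual cycle. It then saturates the leftmost residual path until there is none. It makes at most $3m$ augmentations, where the Edmonds–Karp analysis would allow quadratically many.

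The left/right relation is determined by the embedding alone. The main loop is therefore an instance of the following procedure. An *order* for a graph $G$ is any total order on its simple $s$-to-$t$ paths.

> **GREEDY:** starting from the zero flow, while there is a residual $s$-to-$t$ path, saturate the one that is earliest in the order.

A *length order* ranks paths by the sum of real lengths assigned to their darts. Lengths may be negative, and the two darts of an edge may have unrelated lengths. Both the fewest-edges rule and the leftmost-path rule can be realized by length orders (Section 7).

Erickson [8] reinterpreted the algorithm as a parametric shortest-path computation, and showed that this computation can take $\Omega(n^2)$ pivots on the torus. That rules out one generalization. For general linear programs, Black [2] gave lower bounds against broad families of pivot rules. We ask what can be achieved for maximum flow by any order at all. The question is in the spirit of the fixed-priority algorithms of Borodin, Nielsen, and Rackoff [3].

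### 1.2 The new results

Throughout, $n$ and $m$ are sufficiently large, and hidden constants are absolute.

**Theorem 1.1.**

*(a) Let $n\le m\le\binom n2$. For every order for $K_n$, there are integer capacities, positive on at most $m$ edges, for which GREEDY makes $\Omega(nm)$ augmentations.*

*(b) There is a simple graph with at most $m$ edges on which, for every order, there are integer capacities for which GREEDY makes $\Omega(m^2/\log^{20}m)$ augmentations.*

We assume nothing about the order, not even that it has a short description. Part (a) matches the Edmonds–Karp bound, and part (b) matches it up to a polylogarithmic factor. In part (b), and in part (a) with $m=\binom n2$, all capacities can be made positive (Lemma 3.4). So it does not help to know in advance which darts are usable.

Theorem 1.1 does not allow preprocessing. For length orders, we can allow any initial circulation, even one chosen with full knowledge of the capacities.

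**Theorem 1.2.** *Give the darts of $K_n$ real lengths under which no two $s$-to-$t$ paths tie, and consider the resulting order. For $n\le m\le\binom n2$, there is an acyclic network in $K_n$ with at most $m$ arcs and integer capacities on which GREEDY makes $\Omega(nm)$ augmentations. There are also positive integer capacities on all darts for which it makes $\Omega(n^3)$ augmentations from every feasible initial circulation.*

Thus the scheme of [4] cannot do without planarity. The next theorem shows that the algorithm also cannot do without its preprocessing step.

**Theorem 1.3.** *In a simple $n$-node plane graph with $t$ on the infinite face, start from the zero flow and repeatedly saturate the leftmost simple residual path. The worst-case number of augmentations is $\Theta(n^2)$.*

These theorems count augmentations. They do not apply to rules that consult the capacities or the history of the run, such as the widest-path rule [6] or the capacity-dependent lengths of Bernstein et al. [1]. In Theorems 1.1 and 1.2 we do not claim that the capacities are polynomially bounded. We leave open the case of an arbitrary order combined with an arbitrary initial circulation.

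All three constructions borrow Zadeh's idea of driving flow back and forth across many edges of small capacity. The difficulty in Theorem 1.1 is to make an unknown order prefer those edges while other paths are available. We place a network in the graph at random, and give the paths through the small edges access to *decoys*, which are copies of the part of the network that their competitors use. An order sees one path at a time, so it cannot tell a decoy from the original.

Section 2 describes the network and its placement. Section 3 states Theorem 3.1 and derives Theorem 1.1 from it, and Section 4 proves Theorem 3.1. Sections 5 and 6 prove Theorems 1.2 and 1.3. Notation is collected in Section 7.

## 2 Construction

### 2.1 The template

Fix $J=6400$ and $K=400$. The *template* $\Gamma$ is a simple graph, some of whose darts are called *free*. Its parameters are a number $k\ge2$ of *phases*, a depth $h\ge1$, two disjoint node sets $X_0,X_1$, and a set $H$ of $M$ edges between them. Put $r=4h+3$.

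There are two *sides*, 0 and 1, and subscripts naming a side are read modulo 2. Every tree below has all its leaves at depth $h$. All nodes are distinct unless we say otherwise.

**The bridge.** For each side $\sigma$, there is a tree with root $v_\sigma$ and leaf set $X_\sigma$. These two trees and $H$ form the *bridge*. A *hub* $u_\sigma$ is adjacent to $v_\sigma$. Both darts of each of these edges are free, except for the edges of $H$.

**The source half** has four kinds of parts.

1. *Ports* $a_1,\dots,a_{k+1}$ and $b_1,\dots,b_k$. The ports $a_i$ with $i\equiv\sigma$ are the leaves of a tree rooted at $u_\sigma$, whose rootward darts are free. The ports $b_i$ with $i+1\equiv\sigma$ are the leaves of a tree rooted at $v_\sigma$, whose leafward darts are free.

2. *Spines.* There are $2K+1$ spines: one *real* spine and $K$ *decoys* for each side. Each spine is a path through its own junctions $p_1,\dots,p_{k+1}$. Strictly between $p_i$ and $p_{i+1}$ lie $(J+2)r$ nodes, forming *segment* $i$. The forward darts are free.

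3. *Gates.* Each spine has a gate $i$ for $1\le i\le k+1$. For each $j=1,\dots,J$, the gate contains $K$ paths of *type* $j$ from $p_i$ to $a_i$, each with $jr$ internal nodes. Their forward darts are free if the spine is real or is a decoy for side $i$.

4. *Bypasses.* There is a bypass $i$ for $1\le i\le k$. For each $j=1,\dots,J$, it contains $K$ paths of *type* $j$ that start at $b_i$ and have $(J+1-j)r$ further nodes. Their forward darts are free. The last node of each is adjacent to junction $p_{i+1}$ of every spine. The dart into $p_{i+1}$ is free if that spine is a decoy for side $i+1$.

**The sink half** is a second copy of the source half, with all darts reversed and the two sides exchanged. In particular, its real gate $i$ is reached from $u_{i+1}$.

No other dart is free. The edges outside $H$ that have no free dart will never carry flow. They are there so that all spines look alike.

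Let $s'$ be the first node of the real spine of the source half, and let $t'$ be its copy in the sink half. For $1\le i\le k$, let $D_i$ be the set of free darts other than those of the real gates $1,\dots,i-1$ of both halves. Then $D_1\supseteq\dots\supseteq D_k$.

**Lemma 2.1.** *$D_i$ contains an $s'$-to-$t'$ path. Every such path follows the real spine, a real gate, and a tree of the source half to one hub. It then follows a tree, a real gate, and the real spine of the sink half.*

*Proof.* Real gate $i$ of the source half and real gate $i+1$ of the sink half give a path through $u_i$.

Outside the real spines and real gates, the free darts form two node-disjoint parts, one containing each hub. A path enters a part at a port $a_l$, and from there it can only climb to the hub. It leaves through a real gate of the sink half, and cannot return. That gate's port can be reached only by descending from the same hub. Since the path visits the hub once, it does nothing in between. □

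### 2.2 Placing the template

A *labeling* assigns a letter from a finite alphabet $\Sigma$ to each node of $\Gamma$. The *word* of a path is its sequence of labels. A *placement scheme* for $\Gamma$ in $G$, with parameter $\eta$, is an alphabet together with a family of events, called *conflicts*, that satisfy three requirements. A labeling is *valid* if no conflict occurs.

1. A valid labeling determines a subdivision of $\Gamma$ in $G-\{s,t\}$, in which $s'$ is adjacent to $s$ and $t'$ is adjacent to $t$. The image of a path of $\Gamma$ depends only on its word.
2. Each conflict is *attached* to at most four nodes and depends only on their labels. For every node set $S$, the family of conflicts attached to no node of $S$ is invariant under the automorphisms of $\Gamma-S$.
3. Under independent uniform labels, the conflicts attached to any one node have total probability at most $\eta$.

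The next lemma is the usual induction from the proof of the local lemma [7].

**Lemma 2.2.** *Suppose $\eta\le1/16$. Then valid labelings exist. Given that no conflict attached only to nodes outside $S$ occurs, the labeling is invalid with probability at most $2\eta|S|$.*

*Proof.* We show by induction on the size of a family $\mathcal B$ of conflicts that it is avoided with positive probability, and that $\Pr[A\mid\mathcal B\text{ avoided}]\le2\Pr[A]$ for every conflict $A$. Positivity follows from the inequality for smaller families.

Let $\mathcal B_1$ consist of the members of $\mathcal B$ that share a node with $A$, and let $\mathcal B_2$ be the rest. Then $A$ is independent of $\mathcal B_2$, and the members of $\mathcal B_1$ have total probability at most $4\eta$. Hence
$$\Pr[A\mid\mathcal B\text{ avoided}]\le\frac{\Pr[A]}{\Pr[\mathcal B_1\text{ avoided}\mid\mathcal B_2\text{ avoided}]}\le\frac{\Pr[A]}{1-8\eta}\le2\Pr[A].$$
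Summing over the conflicts attached to nodes of $S$ proves the lemma. □

For $G=K_n$, let $\Sigma$ be the set of nodes other than $s$ and $t$. For each pair of nodes of $\Gamma$, the event that they receive the same label is a conflict. This is a placement scheme with $\eta=|V(\Gamma)|/(n-2)$.

For a sparse graph, we route each edge through a random intermediate node, following Valiant [14].

**Lemma 2.3.** *Let $k=|X_0|=|X_1|=2^h$, let $H$ be a perfect matching, and let every tree node have at most two children. Then $\Gamma$ has a placement scheme with $\eta=O(1/h^2)$ in a simple graph with $O(kh^{10})$ edges.*

*Proof.* The template has bounded degree and $O(kh)$ edges. Let $q=h^2$, and let $d$ be least with $q^d\ge kh^5$. Then $d=O(h)$.

The graph $G$ has levels $0,\dots,d$, each a copy of $\mathbf Z_q^d$. A node of level $l-1$ is adjacent to the nodes of level $l$ that agree with it outside coordinate $l$. Both $s$ and $t$ are adjacent to all of level 0. The number of edges is $dq^{d+1}+2q^d=O(kh^{10})$.

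The *ascent* from $z$ in level 0 to $w$ in level $d$ is the path that visits $(w_1,\dots,w_l,z_{l+1},\dots,z_d)$ in level $l$. Let $\Sigma=\mathbf Z_q^d\times\mathbf Z_q^d$. A node labeled $(z,\rho)$ is placed at $z$ in level 0. An edge whose ends are labeled $(z,\rho)$ and $(z',\rho')$ is drawn as the two ascents from $z$ and $z'$ to $\rho+\rho'$.

For each pair of these ascents there is a conflict, attached to the ends of the edges concerned. It occurs if the ascents meet anywhere other than at an endpoint they are meant to share. There are three cases.

- Two ascents of the same edge conflict exactly when their bottoms agree in coordinate $d$. This has probability $1/q$.
- Two ascents from the same template node have independent uniform tops. They conflict exactly when the tops agree in coordinate 1, which has probability $1/q$.
- For any other pair, the four endpoints are independent and uniform. The probability of a conflict is at most $(d+1)/q^d$.

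A node is attached to $O(1)$ conflicts of the first two kinds and $O(kh)$ of the third, so $\eta=O(1/h^2)$. Requirements 1 and 2 hold by construction. □

## 3 Analysis

Fix an order for $G$. A valid labeling turns it into an order on the $s'$-to-$t'$ paths of $\Gamma$.

Let $e$ be a dart of $H$ from $X_i$ to $X_{i+1}$. We say $e$ is *preferred in phase $i$* if $D_i\cup\{e\}$ contains an $s'$-to-$t'$ path that is earlier than every such path in $D_i$. Section 4 is devoted to the following theorem.

**Theorem 3.1.** *There is an absolute constant $\eta_0>0$ such that the following holds whenever $\eta h\le\eta_0$. For every order, every phase $i$, and every dart $e$ of $H$ from $X_i$ to $X_{i+1}$, a uniformly random valid labeling makes $e$ preferred in phase $i$ with probability at least $3/4$.*

To use it, we need capacities that lead GREEDY through the phases. The next lemma holds in any graph.

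**Lemma 3.2.** *Let $D_1\supseteq\dots\supseteq D_k$ be sets of darts, each containing a source-to-sink path. Fix an order, an integer $T$, and nonnegative integer capacities for the darts outside $D_1$. The darts of $D_1$ can be given positive integer capacities so that one of the following holds.*

1. *GREEDY makes at least $T$ augmentations.*
2. *There are times $\tau_1\le\dots\le\tau_k$ such that, at time $\tau_i$, all darts of $D_i$ are residual and the earliest residual path lies in $D_i$.*

*Proof.* Simulate GREEDY, treating the darts of $D_1$ as *undecided* and of infinite capacity. To *decide* a dart is to give it a positive integer capacity larger than any flow it has carried so far. Doing so does not alter the preceding steps.

The simulation has $k$ stages. During stage $i$ all darts of $D_i$ are undecided, so a residual path exists. Let $P$ be the earliest one.

- If $P$ lies in $D_i$, call the present time $\tau_i$ and begin the next stage.
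- Otherwise, choose a dart of $P$ outside $D_i$, decide it if it is undecided, and saturate $P$.

Stop after stage $k$ or after $T$ augmentations, and decide the remaining darts. □

**Claim 3.3.** *If $\eta h\le\eta_0$, then for every order there are integer capacities for which GREEDY makes at least $(k-1)M/2$ augmentations. They are positive only on a placed copy of $\Gamma$ and on the edges joining it to $s$ and $t$.*

*Proof.* Let $N_i$ be the number of darts preferred in phase $i$. By Theorem 3.1 and linearity of expectation, some valid labeling satisfies
$$\sum_{i=1}^{k-1}(N_i+N_{i+1}-M)\ge(k-1)M/2.$$
Fix this labeling. It suffices to choose capacities in $\Gamma$. We then copy them along the subdivided edges, give the darts $ss'$ and $t't$ very large capacity, and give all other darts of $G$ capacity zero.

Give both darts of each edge of $H$ capacity 1, and give the other non-free darts capacity 0. Apply Lemma 3.2 with $T=\lceil(k-1)M/2\rceil$. We may assume that its second alternative holds.

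Let $\Phi$ be the net flow from $X_0$ to $X_1$. At time $\tau_i$, a dart preferred in phase $i$ is not residual, since otherwise the earliest residual path would not lie in $D_i$. Each such dart therefore carries flow 1. The other darts in the same direction carry at least $-1$. Hence $(-1)^i\Phi\ge2N_i-M$ at time $\tau_i$.

The bridge meets the rest of $\Gamma$ only at $v_0$ and $v_1$. A path that uses the bridge thus has net crossing number $\pm1$ over $H$, and it has residual capacity at most 2. So an augmentation changes $\Phi$ by at most 2. It follows that at least $N_i+N_{i+1}-M$ augmentations occur between $\tau_i$ and $\tau_{i+1}$. □

*Proof of Theorem 1.1.* For (a), let $\gamma>0$ be a small constant. Take $h=1$, $k=|X_0|=|X_1|=\lfloor\gamma n\rfloor$, and $M=\lfloor\gamma^2m\rfloor$. The template has $O(\gamma n)$ nodes and $O(\gamma n)+M$ edges. For small $\gamma$, we have $\eta\le\eta_0$, and at most $m$ edges receive capacity. Claim 3.3 gives $\Omega(nm)$ augmentations.

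For (b), use Lemma 2.3 with the largest $h$ for which its graph has at most $m$ edges. Then $\eta h=O(1/h)$ and $M=k=\Omega(m/\log^{10}m)$. Claim 3.3 gives the bound. □

Zero capacities are not essential.

**Lemma 3.4.** *Suppose GREEDY makes at least $T$ augmentations with integer capacities $c$. For large $\Lambda$, it makes at least $T$ augmentations with capacities $\Lambda c+1$. If the darts with $c>0$ form an acyclic digraph, the same is true starting from any circulation that is feasible for $\Lambda c+1$.*

*Proof.* Let $B$ be one more than the number of darts, and take $\Lambda>2^TB$. In the acyclic case, every cycle in a decomposition of the initial circulation uses a dart of capacity 1. So in either case each initial flow value has absolute value at most $B-1$.

Let $c_j$ be the residual capacities after $j$ steps of the original run. We claim that after $\tau\le T$ steps of the new run there is a $j\le\tau$ such that every residual capacity is within $2^\tau B$ of its value under $\Lambda c_j$.

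This holds for $\tau=0$. Suppose it holds for some $\tau<T$. Every dart with $c_j>0$ is residual, so there is a residual path. Let $P$ be the earliest.

- If $c_j>0$ throughout $P$, then $P$ is the next path of the original run. The amount pushed is within $2^\tau B$ of $\Lambda$ times the original amount, and we increase $j$.
- Otherwise the amount pushed is at most $2^\tau B$, and we keep $j$.

In both cases the error at most doubles. □

## 4 Preferred darts

By Requirement 1, there is a *score* $F:\Sigma^*\to\mathbf R$ such that, under every valid labeling, earlier $s'$-to-$t'$ paths have words of higher score. Words that never describe such a path receive arbitrary scores. Fix a phase $i$ and a dart $e$ of $H$ from $X_i$ to $X_{i+1}$.

**Lemma 4.1.** *Let $F$ be arbitrary, and let $\eta h\le\eta_0$. With probability at least $7/8$ over valid labelings, $D_i\cup\{e\}$ contains an $s'$-to-$t'$ path through $e$ whose score is at least that of every $s'$-to-$t'$ path in $D_i$ through $u_{i+1}$.*

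We prove this lemma by way of two claims.

**The neck.** The *neck* is the path that climbs from $a_i$ to $u_i$, steps to $v_i$, crosses the bridge through $e$ to $v_{i+1}$, and descends to $b_i$. It has $4h+3=r$ nodes.

Let $S$ consist of the nodes of the neck and the following nodes of the source half: segment $i$ of every spine, the internal nodes of real gate $i$, and the nodes of bypass $i$. Then $|S|=O(h)$.

The *remainder* of a source spine consists of its nodes from $p_{i+1}$ onward and the internal nodes of its gates $i+1,\dots,k+1$. In $\Gamma-S$, all remainders are isomorphic and are joined to the other nodes in the same way. So every permutation of them is an automorphism of $\Gamma-S$.

Let $\mu$ be the uniform distribution on labelings in which no conflict attached only to nodes outside $S$ occurs. Requirement 2 gives two facts.

**Fact 1:** Under $\mu$, the labels on $S$ are uniform, independent of each other, and independent of all other labels.

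**Fact 2:** $\mu$ is invariant under permuting the labelings of the remainders.

**Comparing words.** Let $\mathcal K$ consist of the real source spine and the $K$ source decoys for side $i+1$. For $\kappa\in\mathcal K$, a *completion through $\kappa$* is a path in $D_i$ of the following form. It starts at junction $p_{i+1}$ of $\kappa$, follows $\kappa$ and one of its gates to a port, and climbs to $u_{i+1}$. It then continues through a tree, a real gate, and the real spine of the sink half to $t'$. Completions exist and avoid $S$, and they correspond to each other under the automorphisms above.

Let $\alpha$ be the word of the real spine from $s'$ to $p_i$. For $y\in\Sigma^{(J+2)r}$, define
$$W_\kappa(y)=\max_\omega F(\alpha\,y\,\omega),\qquad W(y)=\max_{\kappa\in\mathcal K}W_\kappa(y),$$
where $\omega$ ranges over the words of completions through $\kappa$. These functions are determined by the labels outside $S$.

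Let $x$ be the word of real segment $i$. A path in $D_i$ through $u_{i+1}$ leaves the real source spine at a gate numbered at least $i+1$. By Lemma 2.1, the best score of such a path is $W_{\rm real}(x)$, which is at most $W(x)$.

An *imitation* is a word obtained by concatenating, for some type $j$:

- the labels of the internal nodes of a type-$j$ path of real gate $i$;
- the word of the neck; and
- the labels after $b_i$ on a type-$j$ path of bypass $i$.

Its length is $jr+r+(J+1-j)r=(J+2)r$. If $y$ is an imitation and $\kappa\in\mathcal K$ is a decoy, then $W_\kappa(y)$ is the score of a simple $s'$-to-$t'$ path through $e$ in $D_i\cup\{e\}$.

Let $y^*$ be an imitation that maximizes $W$, with ties broken by a fixed order on words.

**Claim 4.2.** *Under $\mu$, the probability that $W(y^*)<W(x)$ is at most $3/40$.*

*Proof.* Condition on the labels outside $S$, so that $W$ is fixed. Let $\theta$ be the largest value of $W$ for which $A=\{y:W(y)\ge\theta\}$ has uniform measure $\delta\ge1/40$. By Fact 1, $\Pr[W(x)>\theta]<1/40$. It remains to bound the probability that no imitation lies in $A$.

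Cut a uniform word $y$ into $J+2$ blocks of length $r$. For $1\le j\le J$, put
$$g_j(z)=\Pr[y\in A\mid\text{block }j+1\text{ of }y\text{ equals }z].$$
The functions $g_j-\delta$ are projections of $\mathbf 1_A-\delta$ onto mutually orthogonal subspaces, since the blocks are independent. Bessel's inequality gives $\sum_j\operatorname{Var}(g_j)\le\delta$. Choose $j$ with $\operatorname{Var}(g_j)\le\delta/J$.

The word $z$ of the neck is uniform. By Chebyshev's inequality,
$$\Pr[g_j(z)<\delta/2]\le\frac4{\delta J}\le\frac1{40}.$$

Suppose $g_j(z)\ge\delta/2$. Pair the $K$ gate paths of type $j$ with the $K$ bypass paths of type $j$. Given $z$, the resulting imitations are independent, and each lies in $A$ with probability $g_j(z)\ge1/80$. All of them miss $A$ with probability at most $(1-1/80)^{400}<1/40$. □

**Claim 4.3.** *Under $\mu$, the probability that no decoy $\kappa\in\mathcal K$ has $W_\kappa(y^*)=W(y^*)$ is at most $1/(K+1)$.*

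*Proof.* Permuting the labelings of the remainders in $\mathcal K$ permutes the functions $W_\kappa$. It leaves $W$, the imitations, and $y^*$ unchanged. By Fact 2, each of the $K+1$ spines is equally likely to be the unique maximizer of $W_\kappa(y^*)$. The event in the claim is that the real spine is. □

*Proof of Lemma 4.1.* By the two claims, the conclusion fails under $\mu$ with probability at most $4/40$. Choose $\eta_0$ so that $\eta h\le\eta_0$ implies $2\eta|S|\le1/40$. By Lemma 2.2, a labeling drawn from $\mu$ is valid with probability at least $39/40$. Conditioning on validity gives the uniform distribution on valid labelings, and it increases any probability by at most $1/40$. The failure probability is thus at most $1/8$. □

*Proof of Theorem 3.1.* Reverse all darts, exchange the two halves, exchange the two sides, and read words backwards. The result is again a template with a placement scheme. The sets $D_i$ correspond, and $e$ again leads from side $i$ to side $i+1$. Hence Lemma 4.1 also holds with $u_i$ in place of $u_{i+1}$.

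With probability at least $3/4$, both versions succeed. By Lemma 2.1, the best path through $e$ then scores at least as high as every path in $D_i$. Under a valid labeling, distinct paths have distinct scores. So $e$ is preferred. □

## 5 Lengths and initial circulations

The decoys lie on directed cycles, which an initial circulation could saturate. For length orders we replace them with a deterministic argument. It uses a theorem of Raynaud [13]: *if the arcs of a complete symmetric digraph are colored with two colors, then some Hamiltonian cycle is monochromatic or is the union of two monochromatic directed paths.*

Let $\ell$ be the lengths in Theorem 1.2. Put $k=\lfloor\gamma n\rfloor$ and $N=90k$, where $\gamma>0$ is a small constant. A *short cycle* is a directed triangle, or a dart followed by its reverse.

Start with all nodes other than $s$ and $t$. Repeat $4N$ times: remove the nodes of a short cycle $Z$ that maximizes $|\ell(Z)|$. Let $L$ be the last of these values, and let $R$ be the set of remaining nodes. Every removed cycle has $|\ell(Z)|\ge L$, and every short cycle in $R$ has $|\ell(Z)|\le L$.

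Remove one more node $o$ from $R$. Put $\pi(v)=\ell(ov)$ for $v\in R$, and $\pi(v)=0$ elsewhere. Replace each $\ell(uv)$ by $\ell(uv)+\pi(u)-\pi(v)$. This preserves the lengths of cycles and of $s$-to-$t$ paths.

For $u,v\in R$, the new length of $uv$ is the length of the triangle $ouv$ minus that of the two-dart cycle on $o$ and $v$. Therefore
$$|\ell(uv)|\le2L\qquad\text{for all distinct }u,v\in R.\tag{1}$$
Moreover $L>0$, since otherwise the paths $suvt$ and $suwvt$ would tie for $u,v,w\in R$.

**Lemma 5.1.** *There are two node-disjoint paths, avoiding $s$ and $t$ and having $O(k)$ nodes, with the following property. Each has $k+1$ marked nodes in $R$, and the subpath between any two of its marks has length at least $15L$ in absolute value.*

*Proof.* For distinct $u,v\in R$ and a removed cycle $Z$,
$$\sum_{zz'\in Z}\bigl(\ell(uzz'v)-\ell(uzv)\bigr)=\ell(Z).$$
So one of these at most six *detours* from $u$ to $v$ has length at least $L/6$ in absolute value.

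Color the arc $uv$ *positive* if at least $2N$ removed cycles offer a detour of length at least $L/6$. Otherwise color it *negative*. In that case at least $2N$ cycles offer a detour of length at most $-L/6$.

Apply Raynaud's theorem to two disjoint sets of $2N+2$ nodes of $R$. Each contains a monochromatic directed path with $N$ arcs. Replace these $2N$ arcs, one at a time, by detours of the appropriate sign, using a new cycle each time. In each path, mark the original nodes in positions $0,90,\dots,90k$. □

*Proof of Theorem 1.2.* Take the two paths of Lemma 5.1 as arcs. Add an arc from $s$ to the start of the first, and an arc from the end of the second to $t$.

Name the marks of the first path $p_1,\dots,p_{k+1}$ in increasing order of their distance $\alpha_i$ from $s$ along it. Name the marks of the second $q_1,\dots,q_{k+1}$ in increasing order of their distance $\beta_i$ to $t$ along it. Consecutive distances differ by at least $15L$.

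Choose unused nodes $u_0,u_1$ and unused sets $X_0,X_1$ of $k$ nodes each, all in $R$. Add the following arcs:

- *connectors* $p_iu_i$ and $u_{i+1}q_i$, for $1\le i\le k+1$;
- all arcs from $u_0$ to $X_0$, and all arcs from $X_1$ to $u_1$;
- a set $H$ of $M=\lfloor\gamma^2m\rfloor$ arcs from $X_0$ to $X_1$, each of capacity 1.

The network is acyclic, and it has at most $m$ arcs if $\gamma$ is small. All darts other than these arcs have capacity zero.

Let $D_i$ consist of the arcs outside $H$, other than the connectors with index below $i$. Apply Lemma 3.2 with $T=(k-1)M$, and assume its second alternative.

An $s$-to-$t$ path in $D_i$ uses two connectors whose indices are at least $i$ and have different parities. By (1), its length is at least
$$\alpha_i+\beta_i+15L-4L=\alpha_i+\beta_i+11L.$$
Now consider the path that uses both connectors of index $i$ and goes from $u_i$ to $u_{i+1}$ across a single edge of $H$. It has five darts between $p_i$ and $q_i$, so its length is at most $\alpha_i+\beta_i+10L$. No such path can be residual at time $\tau_i$.

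For even $i$, it follows that every arc of $H$ is saturated at time $\tau_i$. For odd $i$, every arc of $H$ is empty. Indeed, if $xy\in H$ carried flow, then so would $u_0x$ and $yu_1$, and the path $u_1yxu_0$ would be residual.

An augmentation changes the total flow on $H$ by at most 1. Hence there are at least $(k-1)M=\Omega(nm)$ augmentations. The last assertion of the theorem follows from Lemma 3.4 with $m=\binom n2$. □

## 6 Leftmost paths without preprocessing

Matuschke and Peis [11, Theorem 3.4] proved that the simple $s$-to-$t$ paths of a connected plane graph with $t$ on the infinite face form a lattice under the left/right relation. They also proved that the join of two paths uses only darts of those paths. So every set of darts that contains an $s$-to-$t$ path contains a leftmost simple one, and the algorithm of Theorem 1.3 is well defined.

### 6.1 The upper bound

**Lemma 6.1.** *If $P$ is the leftmost path in a set $D$ of darts, then it is also the leftmost path in $D\cup\operatorname{rev}(P)$.*

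*Proof.* Suppose instead that $Q\ne P$ is leftmost in the larger set. Let $P[v,t]$ be the longest common suffix of $P$ and $Q$. Let $x$ be the last node of $Q$ before $v$ that lies on $P$. Since $Q$ is simple, $x$ precedes $v$ on $P$.

The path $Q[x,v]$ therefore uses no dart of $\operatorname{rev}(P)$. So $P'=P[s,x]\circ Q[x,t]$ is a simple path in $D$. Hence $\delta(P')-\delta(P)$ is counterclockwise, while $\delta(Q)-\delta(P)$ is clockwise.

These two circulations agree on every edge incident to a node of $P[v,t]$. Since $t$ is on the infinite face, their potentials agree on every face incident to such a node. One potential is nonnegative and the other is nonpositive, so both vanish on these faces. But both circulations have value 1 on the dart by which $Q$ enters $v$, a contradiction. □

Let $P_1,P_2,\dots$ be the augmenting paths. By Lemma 6.1, each is strictly right of its predecessor. So the sum of the face potentials of $\delta(P_j)-\delta(P_1)$ increases by at least 1 with each $j$.

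This circulation has values in $[-2,2]$, so each of its $O(n)$ potentials is $O(n)$. There are therefore $O(n^2)$ augmentations, even with real capacities.

### 6.2 The lower bound

Let $k\ge3$ be odd. For $|i|\le k$, place $x_i$ at $(-1,i)$ and $y_i$ at $(1,i)$. Place $s$ at $(-1,\tfrac12)$, and let $t=x_{-k}$. Draw the following arcs.

- Straight *upper rungs* $x_iy_i$ for $1\le i<k$, and straight *lower rungs* $y_{-i}x_{-i}$ for $1\le i\le k$.
- $k$ internally disjoint *middle paths* from $x_0$ to $y_0$, close to the horizontal axis. Each consists of two arcs of capacity 1.
- Straight arcs $sx_0$ and $sx_1$, and straight *exit arcs* $x_{-i}x_{-i-1}$ for $1\le i<k$.
- Semicircles of family A: from $x_{-i}$ to $x_i$ for $i\ge1$, and from $y_i$ to $y_{-i-1}$ for $i\ge0$.
- Semicircles of family B: from $x_{-i}$ to $x_{i+2}$ for $i\ge0$, and from $y_i$ to $y_{1-i}$ for $i\ge1$.

A semicircle is drawn whenever both its ends exist, and it lies outside the strip between the two columns of nodes. Put a node at every crossing, and subdivide any parallel edges.

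On either side of the strip, the semicircles of one family are concentric, with radii spaced by 1. The centers of the two families are at distance 1. So each semicircle meets $O(1)$ others, all from the other family. The graph thus has $O(k)$ nodes, and $t$ lies on its infinite face.

Define spirals $R_1,\dots,R_k$ as follows. For odd $j$, use family A:
$$R_j:\quad s,\ x_0,\ y_0,\ y_{-1},\ x_{-1},\ x_1,\ y_1,\ y_{-2},\ x_{-2},\ \dots,\ x_{-j}.$$
For even $j$, use family B:
$$R_j:\quad s,\ x_1,\ y_1,\ y_0,\ x_0,\ x_2,\ y_2,\ y_{-1},\ x_{-1},\ \dots,\ x_{1-j}.$$
Each spiral then follows exit arcs to $t$. It may use any one middle path, and it is simple.

- For odd $j$, the spiral uses the innermost $j-1$ upper rungs, the innermost $j$ lower rungs, and a middle path forwards.
- For even $j$, it uses the innermost $j$ upper rungs, the innermost $j-1$ lower rungs, and a middle path backwards.

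In particular, every rung of $R_{j-1}$ is a rung of $R_j$. Give each rung a capacity equal to $k$ times the number of indices $j$ for which $R_j$ uses it. Give every arc not yet assigned a capacity the capacity $k^2+1$.

**Lemma 6.2.** *The run passes through phases $j=k,k-1,\dots,1$, each consisting of $k$ augmentations of one unit. Each augmentation of phase $j$ uses exactly the rungs of $R_j$, forwards, and one middle path, in the same direction as $R_j$.*

*Proof.* We use induction on the augmentations. During phase $j$, the rungs that are residual in the forward direction are exactly those of $R_j$. The middle paths are all empty at the start of an odd phase, and all full at the start of an even one. So $R_j$ is residual for some choice of its middle path, and the leftmost residual path $P$ is left of it.

Descend the vertical axis from the infinite face to the face just above the middle paths. This crosses the upper rungs and nothing else. The potential of that face in $\delta(P)-\delta(R_j)$ is therefore the net number of upper rungs used by $R_j$ minus the net number used by $P$.

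This potential is nonpositive. Hence $P$ uses every upper rung of $R_j$, and it uses no upper rung backwards. The same argument from below applies to the lower rungs.

Both $s$ and $t$ lie left of the vertical axis, so the net flow of either path across that axis is zero. It follows that $P$ and $R_j$ have the same net flow on the middle paths. Being simple, $P$ uses exactly one of them, and the augmentation pushes one unit. □

Lemma 6.2 gives $k^2=\Omega(n^2)$ augmentations, which completes the proof of Theorem 1.3.

## 7 Notation and terminology

### 7.1 Graphs and flow

We follow the conventions of [4]. Each edge has two oppositely directed *darts*, exchanged by $\operatorname{rev}(\cdot)$. Paths consist of darts and are always simple. We write $P[x,y]$ for a subpath and $\circ$ for concatenation.

A capacity function $c$ assigns a nonnegative number to each dart. A directed network is represented by giving capacity zero to every dart that is not an arc.

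A flow $f$ satisfies $f[\operatorname{rev}(d)]=-f[d]$ and is conserved at nodes other than $s$ and $t$. A *circulation* is conserved everywhere. A flow is *feasible* if $f[d]\le c(d)$ for all darts $d$.

A dart is *residual* if $f[d]<c(d)$, and a path is residual if all its darts are. To *saturate* a residual path $P$ is to push $\min_{d\in P}(c(d)-f[d])$ units along it. This is one *augmentation*. *Time* $\tau$ refers to the flow after $\tau$ augmentations.

### 7.2 The left/right relation

For a path $P$, let $\delta(P)$ be the unit flow along $P$. In a connected plane graph, each circulation is a unique linear combination of the counterclockwise boundaries of the finite faces. The coefficients are its *potentials*, and the infinite face has potential zero.

A circulation is *clockwise* if all its potentials are nonpositive, and *counterclockwise* if all are nonnegative. A path $P$ is *left of* a path $Q$, and $Q$ is *right of* $P$, if $\delta(P)-\delta(Q)$ is clockwise.

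Finally, take a polygonal drawing and let $\ell(d)=\int_d x\,dy$. By Green's theorem, $\ell(P)-\ell(Q)$ is the sum of the potentials of $\delta(P)-\delta(Q)$, weighted by the areas of the faces. So the leftmost residual path is the unique shortest one under $\ell$. A small perturbation of $\ell$ removes the remaining ties, and gives a length order that realizes the leftmost-path rule.

## References

[1] A. Bernstein, J. Blikstad, T. Saranurak, and T.-W. Tu. Maximum flow by augmenting paths in $n^{2+o(1)}$ time. In *Proceedings of FOCS*, 2024.

[2] A. E. Black. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886, 2024.

[3] A. Borodin, M. N. Nielsen, and C. Rackoff. (Incremental) priority algorithms. *Algorithmica*, 37:295–326, 2003.

[4] G. Borradaile and P. Klein. An $O(n\log n)$ algorithm for maximum st-flow in a directed planar graph. *Journal of the ACM*, 56(2), 2009. Preliminary version in *Proceedings of SODA*, 2006.

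[5] E. A. Dinitz. Algorithm for solution of a problem of maximum flow in a network with power estimation. *Soviet Mathematics Doklady*, 11:1277–1280, 1970.

[6] J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19:248–264, 1972.

[7] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, pages 609–627, 1975.

[8] J. Erickson. Maximum flows and parametric shortest paths in planar graphs. In *Proceedings of SODA*, pages 794–804, 2010.

[9] L. R. Ford and D. R. Fulkerson. Maximal flow through a network. *Canadian Journal of Mathematics*, 8:399–404, 1956.

[10] Z. Galil. On the theoretical efficiency of various network flow algorithms. *Theoretical Computer Science*, 14:103–111, 1981.

[11] J. Matuschke and B. Peis. Lattices and maximum flow algorithms in planar graphs. In *Proceedings of WG*, 2010. Full version arXiv:1211.2189.

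[12] N. Megiddo and Z. Galil. On Fulkerson's conjecture about consistent labeling processes. *Mathematics of Operations Research*, 4:265–267, 1979.

[13] H. Raynaud. Sur le circuit hamiltonien bi-coloré dans les graphes orientés. *Periodica Mathematica Hungarica*, 3:289–297, 1973.

[14] L. G. Valiant. A scheme for fast parallel communication. *SIAM Journal on Computing*, 11:350–361, 1982.

[15] N. Zadeh. Theoretical efficiency of the Edmonds–Karp algorithm for computing maximal flows. *Journal of the ACM*, 19:184–192, 1972.

[16] N. Zadeh. More pathological examples for network flow problems. *Mathematical Programming*, 5:217–224, 1973.

[17] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
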